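\documentclass[authoryear,11pt]{elsarticle}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\begin{frontmatter}
\title{The Tractable OWA Operators in Minimum Cost Consensus Models: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper classifies Ordered Weighted Averaging (OWA) operators according to whether Minimum Cost Consensus (MCC) with arbitrary unit costs can be computed exactly in polynomial time. To each weighting vector we attach an integer $h$, its roughness. For $n$ decision-makers, the OWA-MCC model is solved by $n^{O(h^2)}$ linear programs. Conversely, the same weighting vector encodes every Subset Sum instance with up to $\Omega(\sqrt h)$ items, unless a few extreme ranks carry half of the weight. For continuous, piecewise smooth linguistic quantifiers this gives a dichotomy: OWA-MCC is polynomial if the derivative takes a single positive value, and NP-hard otherwise. The polynomial side contains ``most'', ``at least half'', ``as many as possible'' and all trimmed means. We also classify the general model with four consensus measures. It is polynomial for mixtures of the mean, the maximum and the minimum, and NP-hard for every other quantifier. For the upper quartile, it cannot be approximated within any factor unless $\mathrm{P}=\mathrm{NP}$.
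\end{abstract}
\end{frontmatter}

\section{Introduction}

Group Decision Making (GDM) deals with situations in which several decision-makers (DMs) with different opinions must agree on a common evaluation. Unanimity is rarely attainable, so it is customary to ask only for a sufficient degree of agreement \citep{kac}. Minimum Cost Consensus (MCC) models look for the cheapest change of opinions that achieves it, given a price per unit of change for each DM \citep{ben}.

The collective opinion is often computed by an Ordered Weighted Averaging (OWA) operator \citep{yager88}, with weights drawn from a linguistic quantifier such as ``most'' or ``at least half'' \citep{zadeh,yager96}. The resulting OWA-MCC model is a linear program when all unit costs are equal \citep{zhang11}. For unequal costs, the standard exact method is binary linear programming \citep{zhang13}, which \citet{gz} found impractical beyond ten DMs. These authors also formulated a general model with four consensus measures, G-OWA-MCC. They linearized it under symmetry conditions and showed that its feasible region may be non-convex. Regarding the non-symmetric case as NP-hard, they proposed a heuristic for OWA-MCC based on their notion of mutual consensus.

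A moderator, however, does not work with a worst-case operator. The operator is chosen beforehand, and what matters is whether that choice allows the model to be solved for large groups. This is the question addressed here. We introduce an easily computed index of a weighting vector, its roughness, and show that it bounds the difficulty of OWA-MCC from above and from below.

The resulting boundary is not the one suggested by convexity. The median has a non-convex feasible region, yet OWA-MCC is polynomial for it, for all trimmed means and for the classical linear quantifiers. In contrast, the model is NP-hard for Winsorized means, for the average of the mean and the median, and for every continuously differentiable quantifier other than the identity. Our dichotomy covers all piecewise smooth quantifiers whose jumps at $0$ and at $1$ are smaller than $\frac12$. For G-OWA-MCC we obtain a second dichotomy, which needs neither of these assumptions and has a much smaller tractable side.

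The paper is organized as follows. Section~\ref{sec:prelim} recalls the models and related work. Section~\ref{sec:alg} defines roughness and gives the exact algorithm, and Section~\ref{sec:hard} proves the converse. Section~\ref{sec:general} treats the general model. Section~\ref{sec:quant} derives the two dichotomies, Section~\ref{sec:examples} applies them to common operators, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

This section fixes the notation and places the problem in the literature. There are $n\ge2$ DMs with opinions $o\in[0,1]^n$ and unit costs $c_i\ge0$. Moving to $x\in[0,1]^n$ costs $\xi(x)=\sum_ic_i|x_i-o_i|$. We do not normalize $c$, since its scale is irrelevant. All input data are rational and written in binary. A weighting vector is a vector of non-negative numbers with sum $1$.

\begin{definition}[OWA operator \citep{yager88}]
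For a weighting vector $\omega\in[0,1]^n$, let $\Psi(x)=\Psi_\omega(x)=\sum_{r=1}^n\omega_rx_{(r)}$, where $x_{(1)}\ge\dots\ge x_{(n)}$ are the sorted entries of $x$. The indices $r$ are called ranks.
\end{definition}

\begin{definition}[Consensus models \citep{zhang11,labella,gz}]
For a weighting vector $w$ expressing the importance of the DMs, let
\begin{align*}
\kappa(x)&=\max_{i,j}|x_i-x_j|,&
\kappa^{\Psi}(x)&=\max_i|x_i-\Psi(x)|,\\
\kappa^{w,\Psi}(x)&=\sum_iw_i|x_i-\Psi(x)|,&
\kappa^{w}(x)&=\sum_{i<j}\frac{w_i+w_j}{n-1}|x_i-x_j|.
\end{align*}
Given thresholds $\varepsilon,\delta,\gamma_1,\gamma_2\in[0,1]$, the OWA-MCC model minimizes $\xi$ over $[0,1]^n$ subject to $\kappa^\Psi\le\varepsilon$. The G-OWA-MCC model adds the mutual consensus constraint $\kappa\le\delta$ and the constraints $\kappa^{w,\Psi}\le\gamma_1$ and $\kappa^w\le\gamma_2$.
\end{definition}

Write $W(r)=\omega_1+\dots+\omega_r$, with $W(0)=0$, and $N_x(t)=\#\{i:x_i>t\}$. We shall repeatedly use the standard identity
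\begin{equation}\label{eq:layer}
\Psi(x)=\int_0^1W(N_x(t))\,dt .
\end{equation}
The function $\Psi$ is non-decreasing and $1$-Lipschitz in each variable. Hence each $x_i-\Psi(x)$ is also $1$-Lipschitz in each variable. If $\bar\omega=(\omega_n,\dots,\omega_1)$, then $\Psi_{\bar\omega}(\mathbf1-x)=1-\Psi_\omega(x)$. Replacing $(\omega,o)$ by $(\bar\omega,\mathbf1-o)$ therefore gives an equivalent instance, which we call the \emph{reflection}.

The influence of the OWA weights on consensus outcomes was studied by \citet{gzb}. Their influence on computational complexity has been studied in other problems, with the operator in the objective. Examples are linear programs with monotone weights \citep{ogr}, combinatorial problems under scenarios \citep{kz}, and assignments with weights that are uniform on an interval of ranks \citep{hor}. Inverse ordered median problems \citep{gassner} are also related, as they modify data at minimum cost. In OWA-MCC the operator appears in a two-sided constraint, and the difficulty is that unequal costs make DMs overtake one another.

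\begin{example}
Let $\Psi$ be the median, $o=(1,0.1,0)$, $c=(C,C,1)$ and $\varepsilon=0.5$. The vector $(1,0.1,0.5)$ is feasible and costs $0.5$. A feasible vector that keeps the original order has $x_1-x_2\le0.5$, so it costs at least $0.4C$. Thus no order-preserving method has a bounded approximation ratio. This includes the heuristic of \citet{gz}.
\end{example}

\section{Roughness and an exact algorithm for OWA-MCC}\label{sec:alg}

This section introduces the central notion of the paper and uses it to solve OWA-MCC. The mutual consensus constraint may be included throughout.

\begin{definition}[Roughness]
A \emph{block} of $\omega$ is a maximal interval of ranks on which $\omega$ is constant, and that constant is its weight. A \emph{drop of order} $m\ge1$ consists of a rank $p\ge m$ and a block located after $p$, with at least $m$ ranks and weight $\lambda>0$, such that
\[
W(p)-W(p-r)>r\lambda\qquad(r=1,\dots,m).
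\]
The \emph{roughness} $h(\omega)$ is the maximum of the number of blocks of $\omega$ and the orders of all drops of $\omega$ and of $\bar\omega$.
\end{definition}

Informally, a drop is a place where many DMs can be lifted from ranks that count to ranks that count more. Clearly $h=h(\omega)$ is computable in polynomial time.

Let $I_1,\dots,I_b$ be the blocks in order, with weights $\lambda_1,\dots,\lambda_b$. An \emph{allocation} is a map $\pi$ that sends exactly $|I_j|$ DMs to each $j$. A vector $x$ is \emph{compatible} with $\pi$ if $x_i\ge x_{i'}$ whenever $\pi(i)<\pi(i')$. For such vectors $\Psi(x)=\sum_i\lambda_{\pi(i)}x_i$, so the model restricted to them is a linear program $\mathrm{LP}(\pi)$. Our task is to produce a short list of allocations, one of which is compatible with an optimal solution.

\citet{gz} showed that, under mutual consensus alone, optimal solutions truncate the opinions to an interval. Under OWA, the truncation is followed by moves in a single direction.

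\begin{proposition}\label{p:direction}
Number the DMs so that $c_1\le\dots\le c_n$. After a reflection if necessary, there are an interval $[L,U]\subseteq[0,1]$, a number $g$, costs $0<\tilde c_1<\dots<\tilde c_n$ and an optimal solution $x$ with the following properties.
\begin{enumerate}
\item Every vector of $[L,U]^n$ with OWA value $g$ is feasible.
\item $\Psi(x)=g$, and $x$ is the unique minimizer of $\sum_i\tilde c_ix'_i$ over
\[
X=\{x':\ y_i\le x'_i\le U\text{ for all }i,\ \Psi(x')\ge g\},
\]
where $y_i$ is the point of $[L,U]$ nearest to $o_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take an optimal solution $x^0$ and put $L=\min x^0$, $U=\max x^0$ and $g=\Psi(x^0)$. The first property is immediate. On $[L,U]^n$ we have $\xi(x')=\xi(y)+\sum_ic_i|x'_i-y_i|$. By reflection, assume $\Psi(y)\le g$. The coordinatewise maximum of $x^0$ and $y$ belongs to $X$, so $\min_X\xi\le\xi(x^0)$.

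The set $X$ is a finite union of polytopes. Choose $\tilde c$ positive and strictly increasing, so that it takes distinct values at the distinct vertices of these polytopes. Its minimizer $x$ over $X$ is then unique. If $\tilde c$ is close enough to $c$, then $x$ also minimizes $\xi$ over $X$. Finally, $\Psi(x)=g$, since otherwise $x\ne y$ and some coordinate could be lowered within $X$. Hence $x$ is feasible and optimal.
\end{proof}

Fix this $x$ and an allocation $\pi$ compatible with it. Let $l_j$ and $u_j$ be the least and the greatest $x_i$ with $\pi(i)=j$. We call these numbers \emph{levels}; there are at most $2b$ of them. A DM $i$ is
\begin{itemize}
\item \emph{raised} if $x_i>y_i$;
\item \emph{inner} if $l_{\pi(i)}<x_i<u_{\pi(i)}$, that is, if $x_i$ is not a level;
\item \emph{active} if $i$ is inner and $\lambda_{\pi(i)}>0$.
\end{itemize}
Let $A$ be the set of active DMs that are not raised. Its members satisfy $x_i=y_i=o_i$, since $L<y_i<U$. The next result is where roughness enters.

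\begin{proposition}\label{p:structure}
At most one inner DM is raised. Moreover, $A$ belongs to a family of sets that can be listed in time $n^{O(h^2)}$ from the orderings of $o$ and $c$.
\end{proposition}

\begin{proof}
A raised inner DM is active, since otherwise we could lower its opinion within $X$. Suppose that two active DMs $i,i'$ are raised. Adding $\tau/\lambda_{\pi(i)}$ to $x_i$ and subtracting $\tau/\lambda_{\pi(i')}$ from $x_{i'}$ gives a point of $X$ for small $\tau$ of either sign. This contradicts uniqueness and proves the first claim.

The family will contain the empty set, so assume $A\ne\emptyset$. Let $a$ be an active DM minimizing $\tilde c_a/\lambda_{\pi(a)}$, and call this minimum $\rho$. For each block with $\lambda_j>0$ and $|I_j|>h$, put
\[
P_j=\{i:\ l_j<o_i<u_j,\ \tilde c_i\ge\rho\lambda_j\},
\]
and let $P$ be the union of these sets. Each $P_j$ is the intersection of an interval in the ordering of $o$ with a final segment in the ordering of $c$. Thus there are at most $(n+1)^{3b}$ candidates for $P$, and it suffices to show that $A$ and $P$ differ in at most $3h^2+1$ DMs.

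By the choice of $\rho$, every member of $A\setminus P$ is allocated to a block with at most $h$ ranks. Hence $|A\setminus P|\le bh$. Every member of $P\setminus A$ is raised, so all but at most one of them lie at levels. We claim that each level holds at most $h$ of them. This gives $|P\setminus A|\le2bh+1$ and finishes the proof, because $b\le h$.

Suppose that $h+1$ raised members of $P$ have the same level $t$. Among the sets $P_j$ that contain one of them, take one with the least $\lambda_j$. Let $p=\#\{i:x_i\ge t\}\ge h+1$. For $1\le r\le h+1$, lower $r$ of these DMs by a small $\tau>0$, and raise $a$ by
\[
\tau\,\frac{W(p)-W(p-r)}{\lambda_{\pi(a)}} .
\]
By \eqref{eq:layer}, $\Psi$ does not change, so we obtain another point of $X$. Uniqueness implies that $\rho\,(W(p)-W(p-r))$ exceeds the sum of the $r$ costs $\tilde c_i$ involved, which is at least $r\rho\lambda_j$. Therefore
\[
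W(p)-W(p-r)>r\lambda_j\qquad(r=1,\dots,h+1).
\]
In particular $\omega_p>\lambda_j$, so $p\notin I_j$. Also $t>l_j$, so $p<\max I_j$. Hence $I_j$ lies after $p$, and we have a drop of order $h+1$, which is impossible.
\end{proof}

Once $A$ is known, the remaining DMs can be placed by solving a transportation problem. Its costs depend on the unknown levels. We handle this by enumerating sign patterns in a space of few parameters, a device familiar from geometric clustering \citep{iki,aha}.

\begin{theorem}\label{t:alg}
For arbitrary opinions, costs and thresholds, OWA-MCC can be solved exactly in time $n^{O(h(\omega)^2)}$ times a polynomial in the input length. The same holds with the mutual consensus constraint added.
\end{theorem}

\begin{proof}
We attach \emph{targets} to the blocks. A block of weight zero has the target $[l_j,u_j]$. A block of positive weight has the targets $\{l_j\}$ and $\{u_j\}$, and also $\{x_i\}$ if it contains the raised inner DM $i$. There are $e\le2b+1$ targets $J=[\alpha_J,\beta_J]$. Assign each DM $i\notin A$ to a target of block $\pi(i)$ that contains $x_i$, and let $m_J$ be the number of DMs assigned to $J$.

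Consider any assignment of the DMs outside $A$ with the same multiplicities $m_J$. Place each of these DMs at the point of its target nearest to its original opinion, and leave $A$ unchanged. The DMs of block $j$ still lie in $[l_j,u_j]$, and their sum is unchanged when $\lambda_j>0$. The new vector is therefore compatible with the induced allocation, has OWA value $g$, and is feasible. It is optimal whenever the assignment is optimal for the transportation problem with costs
\[
f_{iJ}=\max\{0,\ c_i(\alpha_J-o_i),\ c_i(o_i-\beta_J)\}.
\]

By linear programming duality there are prices $z_J$ such that an assignment with multiplicities $m_J$ is optimal if and only if it sends each $i$ to a target minimizing $f_{iJ}-z_J$. These minimizing targets are determined by the signs of the pairwise differences, for each $i$, of the $3e$ expressions
\[
-z_J,\qquad c_i(\alpha_J-o_i)-z_J,\qquad c_i(o_i-\beta_J)-z_J .
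\]
The differences are at most $9ne^2$ known affine functions of the $3e$ unknowns $(\alpha,\beta,z)$. A family of $m$ affine functions on $\mathbb R^D$ has at most $(2m+1)^D$ sign patterns \citep{edels}, which here is $n^{O(b)}$. The patterns can be listed by adding one function at a time and testing each extension by linear programming.

The algorithm performs the following steps for the instance and for its reflection.
\begin{enumerate}
\item Enumerate the candidates for $A$ and the number of members of $A$ in each block. Allocate these members to the blocks in decreasing order of opinion.
\item Enumerate the number of targets of each block, their multiplicities, and the sign pattern.
\item By a matching computation, look for an assignment of the other DMs to minimizing targets with these multiplicities.
\item If this yields an allocation $\pi'$, solve $\mathrm{LP}(\pi')$.
\end{enumerate}
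It returns the cheapest vector found. Every vector found is feasible, and the correct choices produce an optimal one. By Proposition~\ref{p:structure}, there are $n^{O(h^2)}$ choices.
\end{proof}

\section{Relationship between roughness and the hardness of OWA-MCC}\label{sec:hard}

The previous section showed that low roughness makes the model easy. We now prove a converse. The weighting vector is given to us, so the reductions may choose only the opinions, the costs and the threshold.

An instance of Subset Sum with $k$ items consists of positive integers $a_1,\dots,a_k$ and an integer $0\le a_0\le a_1+\dots+a_k$. It asks whether some of the items add up to $a_0$, and it is NP-complete \citep{gj}. We also use its usual paired form. Let $M=1+a_1+\dots+a_k$ and
\[
v_{2j-1}=3^jM,\qquad v_{2j}=3^jM+a_j,\qquad T=a_0+M\sum_{j=1}^k3^j .
\]
Then $0<v_1<\dots<v_{2k}$. Write $v(S)=\sum_{i\in S}v_i$ and $V=v_1+\dots+v_{2k}$. Call $S$ a \emph{transversal} if it contains exactly one element of each pair $\{2j-1,2j\}$. Reducing modulo $M$ and comparing digits in base $3$ shows that $v(S)=T$ if and only if $S$ is a transversal and $\sum_{j:\,2j\in S}a_j=a_0$. Note that $T$ lies between the least and the greatest value of $v$ on transversals.

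In our constructions some DMs, the \emph{movers}, have chosen positive costs. The others are \emph{rigid} and have cost $2$. One rigid DM, denoted by $*$, has opinion $1$. Put
\[
\cL(x)=\xi(x)+|x_*-\Psi(x)| .
\]
Given $x$, define $\hat x_i=o_i$ for rigid DMs and $\hat x_i=\max\{x_i,o_i\}$ for movers. With $c_0=\min\{1,\min_ic_i\}>0$, we have
\begin{equation}\label{eq:reset}
\xi(\hat x)\le\xi(x),\qquad \cL(x)\ge\cL(\hat x)+c_0\|x-\hat x\|_1 .
\end{equation}
Indeed, resetting a rigid DM saves $2$ per unit and changes $|x_*-\Psi(x)|$ by at most $1$ per unit. Afterwards this term equals $1-\Psi(x)$, which does not increase when a mover is brought up to its original opinion.

We say that $(o,c,B,\theta)$, with $\theta\in[0,1]$, \emph{encodes} a Subset Sum instance if the system
\begin{equation}\label{eq:encode}
\xi(x)\le B,\qquad |x_*-\Psi(x)|\le\theta
\end{equation}
has a solution in $[0,1]^n$ exactly when the answer is yes. The encoding is \emph{balanced} if, whenever the answer is yes, some solution has $x_*=1$ and $\Psi(x)\le\frac12$. Such a solution has $\kappa^\Psi(x)=1-\Psi(x)$. Hence, for a balanced encoding, the optimal cost of OWA-MCC with $\varepsilon=\theta$ is at most $B$ exactly when the answer is yes. All constructions below take time polynomial in the length of $\omega$ and of the instance.

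A \emph{peak} is a block with two neighbouring blocks, both of smaller weight.

\begin{proposition}\label{p:peaks}
If $\omega$ has at least $2k$ peaks, every instance with $k$ items has an encoding. It is balanced if $\omega_1<\frac12$.
\end{proposition}

\begin{proof}
Take the peaks numbered $2,4,\dots,2k$ and extend each by one rank on both sides. We obtain $k$ disjoint groups of ranks, none containing rank $1$. Let the $j$th peak have weight $\lambda_j$, with $\lambda'_j$ before it and $\lambda''_j$ after it. Choose
\[
\max\{\lambda_j',\lambda_j''\}<c_j<\lambda_j .
\]
Every other rank $r\ge2$ forms a group on its own. Let $\beta=\frac12-\omega_1$ if this is positive, and $\beta=\frac12$ otherwise. A group whose first rank is $r$ receives the base value $\beta(n-r)/n$. Put
\[
\eta=\frac{\beta\min_jc_j}{nM},\qquad t_j=\frac{\eta a_j}{c_j},\qquad
s_j=t_j\,\frac{\lambda_j-c_j}{\lambda_j-\lambda_j''}\in(0,t_j).
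\]
A group with one rank contains a rigid DM at its base. The $j$th extended peak contains a mover of cost $c_j$ at its base, one rigid DM at distance $t_j$ above the base, and rigid DMs at distance $s_j$ above the base for its other ranks. The DM $*$ occupies rank $1$. Let $B=\eta a_0$ and $\theta=1-\Psi(o)-B$.

Suppose that the rigid DMs stay and each mover $j$ rises by $u_j\in[0,\beta/n)$. The groups do not mix, so
\[
\cL(x)=1-\Psi(o)+\sum_je_j(u_j).
\]
Here $e_j(0)=0$, and $e_j$ has the slopes $c_j-\lambda_j''>0$, $c_j-\lambda_j<0$ and $c_j-\lambda_j'>0$, with breakpoints $s_j$ and $t_j$. The choice of $s_j$ gives $e_j(t_j)=0$. Thus $e_j\ge0$, with zeros only at $0$ and $t_j$. Raising mover $j$ by $t_j$ increases both $\xi$ and $\Psi$ by $\eta a_j$. In particular $\theta\in[0,1]$, and a yes-instance yields a solution of \eqref{eq:encode} with $x_*=1$ and $\Psi(x)\le\omega_1+\beta$.

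Conversely, let $x$ solve \eqref{eq:encode}, so that $\cL(x)\le1-\Psi(o)$. Since $\xi(\hat x)\le B$, every mover rises by less than $\beta/n$ in $\hat x$. The formula above and \eqref{eq:reset} force $x=\hat x$, $u_j\in\{0,t_j\}$ for all $j$, and equality in both parts of \eqref{eq:encode}. The equation $\xi(x)=B$ then gives a subset with sum $a_0$.
\end{proof}

The second construction covers both large drops and long monotone stretches of weights.

\begin{proposition}\label{p:drop}
Let $K=2k$ and $W(3K)<\frac12$. Suppose that $K<p_0\le q\le n-K$ and
\[
\omega_{q+1}\ge\dots\ge\omega_{q+K}>0,\qquad
W(p_0)-W(p_0-r)>r\omega_{q+1}\quad(r=1,\dots,K).
\]
Then every instance with $k$ items has a balanced encoding.
\end{proposition}

\begin{proof}
We shall force exactly $k$ out of $K$ movers to make a long jump. The numbers $v_i$ will be stored in small differences between their starting points.

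\emph{Step 1: a slope and two ranks.} For $K<N\le q+K$, let
\[
\psi(N)=\min_{1\le r\le K}\frac{W(N)-W(N-r)}{r}.
\]
Let $\nu^*$ be the maximum of $\psi$ and $p$ its largest maximizer. Then $\omega_{q+1}<\psi(p_0)\le\nu^*\le1$. Since $\psi(N)\le\omega_N$, we have $p\le q$.

Put $F(N)=W(N)-\nu^*N$. We have $\psi(N)\ge\nu^*$ exactly when $F(N)$ is at least each of the $K$ preceding values, and likewise with strict inequalities. Consequently,
\begin{equation}\label{eq:p}
F(p-r)\le F(p),\qquad F(p+r)<F(p)\qquad(r=1,\dots,K).
\end{equation}
For the second inequality, note that the first $N\in(p,p+K]$ with $F(N)\ge F(p)$ would be a larger maximizer of $\psi$.

There is also a rank $s\le3K$ of one of the following types:
\begin{enumerate}
\item[(I)] $s\le p-k$, and $F(s+r)<F(s)$ for $1\le r\le K$;
\item[(II)] $K<s\le p$, and $F(s+r)\le F(s)$ for $|r|\le K$.
\end{enumerate}
If $p\le3K$, then $s=p$ has type (II). Otherwise, let $s$ be the last maximizer of $F$ on $\{1,\dots,2K\}$. If $s\le K$, it has type (I). If $s>K$, it has type (II), because the first $N\in(2K,3K]$ with $F(N)>F(s)$ would satisfy $\psi(N)>\nu^*$.

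Choose $0<\sigma\le\nu^*-\omega_{q+1}$ such that $F(p+r)\le F(p)-\sigma r$ for $1\le r\le K$. In case (I), require the same with $s$ in place of $p$. Set
\[
\beta=\tfrac12-W(s),\qquad\zeta=\frac{\sigma\beta}{4},\qquad\nu=\nu^*-\zeta,
\]
and let $z=\beta$ in case (I) and $z=1$ in case (II).

\emph{Step 2: the instance.} Put $v_0=0$ and $\lambda_j=\omega_{q+k+\lceil j/2\rceil}$ for $0\le j<K$. Define $y_0>y_1>\dots>y_K=0$ by
\[
y_j-y_{j+1}=\frac{\eta\,(v_{j+1}-v_j)}{\lambda_j},
\]
where $\eta>0$ is chosen so that $y_0=\zeta$. Mover $i\in\{1,\dots,K\}$ has opinion $y_i$ and cost
\[
c_i=\frac{\nu(z-y_0)+\eta v_i}{z-y_i}.
\]
These costs satisfy
\begin{equation}\label{eq:ci}
c_i\ge\nu-\zeta/\beta>\nu^*-\sigma\ge\omega_{q+1}.
\end{equation}
Place $s$ rigid DMs at $1$ in case (I), and $s-k$ in case (II). Add rigid DMs at $\beta$ until there are $p-k$ in total, and then at $y_0$ until there are $q$ in total. The remaining $n-q-K$ rigid DMs are at $0$.

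For a set $S$ of movers, let $x^S$ be obtained from $o$ by moving $S$ to $z$. Then
\begin{equation}\label{eq:costS}
\xi(x^S)=|S|\,\nu(z-y_0)+\eta v(S).
\end{equation}

\emph{Step 3: a lower bound for $\cL$.} Let $x=\hat x$, and let $r(t)$ be the number of movers with $x_i>t$. For $t\in(y_{j+1},y_j)$ we have
\[
N_x(t)=q+r(t),\qquad r(t)=j+\#\{i: j<i\le K,\ x_i>t\}.
\]
The function $r\mapsto W(q+r)$ is concave on $\{0,\dots,K\}$. It therefore lies below the line, of slope $\lambda_j$, through its values at $k+\lceil j/2\rceil-1$ and $k+\lceil j/2\rceil$. If $x=x^S$ with $S$ a transversal, then $r(t)$ is one of these two numbers. Write $\lambda(t)=\lambda_j$ on $(y_{j+1},y_j)$. Integration gives
\begin{equation}\label{eq:low}
\int_0^{y_0}W(N_x(t))\,dt\le C+\sum_{i=1}^K\int_{y_i}^{\min\{x_i,y_0\}}\lambda(t)\,dt,
\end{equation}
where $C$ does not depend on $x$, and equality holds for transversals.

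With $u^+=\max\{u,0\}$, define for $u\ge y_i$
\[
e_i(u)=c_i(u-y_i)-\int_{y_i}^{\min\{u,y_0\}}\lambda(t)\,dt-\nu(u-y_0)^+ .
\]
By \eqref{eq:ci}, $e_i$ is strictly increasing on $[y_i,y_0]$. It is affine on $[y_0,1]$. Since $\int_{y_i}^{y_0}\lambda(t)\,dt=\eta v_i$, it vanishes at $y_i$ and at $z$. Hence it is positive on $(y_i,z)$.

For $t>y_0$, let $D(t)=r(t)-k$ if $t<z$, and $D(t)=r(t)$ otherwise. Let $N^*(t)=p$ if $t<\beta$, and $N^*(t)=s$ otherwise. Then $N_x=N^*+D$ on $(y_0,1)$. Put
\[
E(t)=F(N^*(t))-F(N^*(t)+D(t))-\zeta D(t).
\]
Combining \eqref{eq:layer}, \eqref{eq:low} and $\sum_{i\le K}(x_i-y_0)^+=\int_{y_0}^1r(t)\,dt$, we obtain
\begin{equation}\label{eq:main}
\cL(x)\ge\Lambda+\sum_{i=1}^Ke_i(x_i)+\int_{y_0}^1E(t)\,dt,
\end{equation}
where the constant $\Lambda$ is the common value of $\cL(x^S)$ on transversals.

\emph{Step 4: the minimizers of $\cL$.} On $(y_0,\beta)$, \eqref{eq:p} and the choice of $\sigma$ give $E\ge\zeta|D|$ where $D\le0$, and $E\ge(\sigma-\zeta)D$ where $D\ge0$. It remains to consider $(\beta,1)$.
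\begin{itemize}
\item In case (I), $\int_\beta^1E\ge(\sigma-\zeta)\sum_{i\le K}(x_i-z)^+$. Beyond $z$, the function $e_i(u)+(\sigma-\zeta)(u-z)^+$ has slope $c_i-\nu^*+\sigma>0$. So this function is non-negative and vanishes only at $y_i$ and $z$.
\item In case (II), all $x_i\le z$, and $E\ge-\zeta D$ on $(\beta,1)$. As $D$ is non-increasing on $(y_0,1)$,
\[
\int_{y_0}^1E\ge\big[(\beta-\zeta)(\sigma-\zeta)-\zeta\big]\,D(\beta)^+ .
\]
The bracket is positive, because $\beta-\zeta>\beta/2$ and $\sigma-\zeta>\sigma/2$.
\end{itemize}
By \eqref{eq:main} and \eqref{eq:reset}, in both cases $\cL\ge\Lambda$ on $[0,1]^n$, and equality forces $x=x^S$ for some $S$. For this vector, $D=|S|-k$ on $(y_0,z)$. The same estimates show that $\int_{y_0}^1E>0$ unless $|S|=k$.

Finally, let $B=k\nu(z-y_0)+\eta T$ and $\theta=\Lambda-B$. Then $\theta$ lies between two values of $1-\Psi(x^S)$ on transversals, so $\theta\in[0,1]$. A solution of \eqref{eq:encode} must have $\cL(x)=\Lambda$ and $\xi(x)=B$. By \eqref{eq:costS}, it is a vector $x^S$ with $v(S)=T$. Conversely, if $v(S)=T$, then $S$ is a transversal and $x^S$ solves \eqref{eq:encode}. Exactly $s$ of its entries exceed $\beta$, so $\Psi(x^S)\le\beta+W(s)=\frac12$.
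\end{proof}

Together, the two constructions cover every way in which the roughness can be large.

\begin{theorem}\label{t:hard}
Let $\omega$ be any weighting vector such that
\[
h(\omega)\ge24k^2,\qquad W(6k)<\tfrac12<W(n-6k).
\]
Then Subset Sum with $k$ items reduces in polynomial time to OWA-MCC with the weighting vector $\omega$.
\end{theorem}

\begin{proof}
The hypotheses are invariant under reflection. If $\omega$ or $\bar\omega$ has a drop of order at least $24k^2$, apply Proposition~\ref{p:drop} with $q+1$ the first rank of its block. Otherwise, $\omega$ has at least $24k^2$ blocks. If it has at least $2k$ peaks, apply Proposition~\ref{p:peaks}.

In the remaining case, the sequence of block weights has at most $4k-1$ turning points, so it is covered by at most $4k$ strictly monotone runs. One run has at least $6k\ge2K+2$ blocks, where $K=2k$. After a reflection, it is decreasing. Let $p_0=q$ be the last rank of its $(K+1)$th block. The next $K$ ranks precede the last block of the run, so their weights are positive. Proposition~\ref{p:drop} applies again.
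\end{proof}

Some condition on the extreme weights is necessary. If $\omega$ is non-increasing and $\omega_1\ge\frac12$, then $\kappa^\Psi(x)=\Psi(x)-\min x$ is convex. The model is then a linear program by the formulation of \citet{ogr}, however rough $\omega$ is.

\section{The complexity of G-OWA-MCC}\label{sec:general}

We now add the two weighted consensus measures. A simpler index governs this model, and no condition on the extreme weights is needed.

\begin{definition}[Depth]
The \emph{depth} $d(\omega)$ is the least $d\ge0$ such that $\omega$ is constant on the ranks $d<r\le n-d$.
\end{definition}

\begin{theorem}\label{t:general}
G-OWA-MCC can be solved by at most $n^{2d(\omega)}$ linear programs. Conversely, for any $\omega$ with $d(\omega)\ge14k^2$, Subset Sum with $k$ items reduces in polynomial time to G-OWA-MCC with the weighting vector $\omega$. This holds even if $\kappa^{w,\Psi}\le\gamma_1$ is the only constraint.
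\end{theorem}

\begin{proof}
Write $d=d(\omega)$. Once we fix which DM occupies each of the first $d$ and the last $d$ ranks, $\Psi$ is linear and the model is a linear program. This proves the first claim.

For the converse, take $\varepsilon=\delta=\gamma_2=1$. If $\omega$ has at least $2k$ peaks, use Proposition~\ref{p:peaks} with $w_*=1$ and $\gamma_1=\theta$. Otherwise, the ranks are covered by at most $4k$ intervals on which $\omega$ is monotone.

\emph{Step 1: a corner.} Call $p$ a \emph{corner} if, for some $\nu$, the function $F(N)=W(N)-\nu N$ attains its strict maximum or strict minimum over $\{p-k,\dots,p+k\}$ at $p$. We claim that there is a corner with $3k\le p\le n-3k$.

There is a rank $t$ with $d\le t\le n-d$ and $\omega_t\ne\omega_{t+1}$. Each of the intervals $(2k,t]$ and $(t,n-2k]$ has at least $12k^2$ ranks. So each contains a stretch $(u,u+3k]$ on which $\omega$ is monotone. If, in one of these stretches, $\omega_p\ne\omega_{p+1}$ for some $p\in[u+k,u+2k]$, then $p$ is a corner.

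Otherwise, each stretch contains $k$ consecutive equal weights, say on $(N_1,N_1+k]$ and $(N_2-k,N_2]$. The points $(N,W(N))$ with $N_1\le N\le N_2$ are not collinear. Their convex hull therefore has a vertex other than the two endpoints. Its abscissa lies in $[N_1+k,N_2-k]$ and is a corner. This proves the claim.

After a reflection, the corner is a strict maximum, and then $0<\nu<1$. For $y\in\{0,\frac12\}$, put
\[
g=(1-y)W(p)+yW(p+k),\qquad\Delta=|1-g|-|y-g| .
\]
We need $\Delta\ne0$. This fails for both values of $y$ only if $W(p)=\frac12$ and $W(p+k)=1$. In that case, replace $p$ by the last rank of positive weight, which is at most $n-2k$. It is a strict maximum for small $\nu>0$, and $y=0$ gives $\Delta=-1$.

\emph{Step 2: a symmetric instance.} Place $p-k$ rigid DMs at $1$ and $n-p-k$ at $0$. Place $2k$ movers of cost $\nu$ at $y$. For $|S|=k$, let $x^S$ move $S$ to $1$. Then $\Psi(x^S)=g$, and $\cL(x^S)$ does not depend on $S$. Choose $0<\sigma\le\nu$ with $F(p)-F(p+r)\ge\sigma|r|$ for $|r|\le k$.

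Given $x$, let $S$ consist of the $k$ highest movers in $\hat x$, and let $r(t)$ count the movers above $t$ in $\hat x$. By \eqref{eq:layer},
\[
\cL(\hat x)-\cL(x^S)=\int_y^1\big[F(p)-F(p-k+r(t))\big]dt
\ge\sigma\int_y^1|r(t)-k|\,dt=\sigma\|\hat x-x^S\|_1 .
\]
Together with \eqref{eq:reset}, this yields
\begin{equation}\label{eq:sharp}
\cL(x)\ge\cL(x^S)+\sigma\|x-x^S\|_1 .
\end{equation}

\emph{Step 3: a perturbation.} Let $\eta=\sigma/(4V)$. Give mover $i$ the importance $w_i=\eta v_i$ and the new cost $\nu-\eta v_i\Delta/(1-y)$, which is positive because $|\Delta|\le1-y$. Let $w_*=1-\eta V$, and let all other importances be zero. Write $\xi'$ for the new cost function and $\cL'=\xi'+\kappa^{w,\Psi}$. For $|S|=k$,
\begin{align*}
\xi'(x^S)&=k\nu(1-y)-\eta\Delta\,v(S),\\
\kappa^{w,\Psi}(x^S)&=(1-\eta V)(1-g)+\eta V|y-g|+\eta\Delta\,v(S).
\end{align*}
Thus $\cL'(x^S)$ does not depend on $S$. The difference $\cL'-\cL$ is Lipschitz for $\|\cdot\|_1$ with constant at most $3\eta V<\sigma$. By \eqref{eq:sharp}, the minimizers of $\cL'$ are exactly the vectors $x^S$ with $|S|=k$.

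Define $B$ and $\gamma_1$ by substituting $T$ for $v(S)$ in the two displayed expressions. Since $\Delta\ne0$, the system $\xi'(x)\le B$, $\kappa^{w,\Psi}(x)\le\gamma_1$ is solvable if and only if $v(S)=T$ for some $S$.
\end{proof}

When both weighted measures are present, even approximation can be impossible.

\begin{theorem}\label{t:inapprox}
Let $\Psi$ be the upper quartile, $\Psi(x)=x_{(\lceil n/4\rceil)}$. It is NP-hard to decide whether the optimal cost of G-OWA-MCC is zero, even with costs in $\{0,1\}$. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a feasible solution within a finite factor of the optimum.
\end{theorem}

\begin{proof}
Let $p=k+1$, $n=4p$ and $\eta=1/(4nV)$. There are $2k$ movers with opinion $0$, cost $0$ and importances $w_i=\eta v_i$. The other DMs have cost $1$. One of them is at $1$ and the rest are at $0$. One of those at $0$ has importance $1-\eta V$, and all remaining importances are zero. For $|S|=k$, let $x^S$ move $S$ to $\frac12$. Using $(n-1)\kappa^w(x)=\sum_iw_i\sum_j|x_i-x_j|$, we find
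\[
\Psi(x^S)=\tfrac12,\qquad
\kappa^{w,\Psi}(x^S)=\frac{1-\eta v(S)}2,\qquad
\kappa^w(x^S)=\frac{p+1+2p\,\eta v(S)}{2(n-1)} .
\]
Define $\gamma_1$ and $\gamma_2$ by substituting $T$ for $v(S)$, and let $\varepsilon=\frac12$ and $\delta=1$. Then $x^S$ is feasible if and only if $v(S)=T$. It remains to show that every feasible $x$ of cost zero has this form.

In such an $x$, only movers have moved. The opinions $0$ and $1$ both occur, so $\Psi(x)=\frac12$. At least $k$ movers therefore reach $\frac12$, and $x\ge x^S$ for some $S$ with $|S|=k$. Consider
\[
G(x)=(n-1)\kappa^w(x)+2p\sum_iw_i\,|x_i-\tfrac12|
\]
as a function of the opinions of the movers. The DM of importance $1-\eta V$ contributes the slope $1-\eta V>\frac12$ in each variable. The other terms are Lipschitz in each variable with constant at most $2n\eta V=\frac12$. So $G$ is strictly increasing in each variable. Feasibility gives $G(x)\le(n-1)\gamma_2+2p\gamma_1=G(x^S)$, whence $x=x^S$.
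\end{proof}

\section{A dichotomy for linguistic quantifiers}\label{sec:quant}

So far we have treated individual weighting vectors. In applications, a single rule supplies the weights for all group sizes.

\begin{definition}[Quantifier \citep{yager96}]
A \emph{quantifier} is a non-decreasing map $Q:[0,1]\to[0,1]$ with $Q(0)=0$ and $Q(1)=1$. It generates the weights $\omega^n_r=Q(r/n)-Q((r-1)/n)$. We call $Q$ \emph{piecewise smooth} if it is continuously differentiable outside a finite set $Z\supseteq\{0,1\}$. Jumps at $Z$ are allowed, and $Q'$ denotes the derivative outside $Z$.
\end{definition}

The quantifier is fixed and is not part of the input. We assume that $\omega^n$ is rational and computable in time polynomial in $n$. The hardness arguments below use each weight only up to a uniform error $o(1/n)$, so they also apply to rational roundings of quantifiers such as $\sqrt t$.

\begin{theorem}\label{t:dich}
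Let $Q$ be piecewise smooth with $Q(0^+)<\frac12<Q(1^-)$. Then OWA-MCC with the quantifier $Q$ is solvable in polynomial time if
\begin{enumerate}
\item[(a)] $Q'$ is identically zero, or
\item[(b)] $Q$ is continuous on $(0,1)$ and $Q'$ takes exactly one positive value.
\end{enumerate}
In every other case it is NP-hard.
\end{theorem}

\begin{proof}
In cases (a) and (b), $Q'$ is constant between consecutive points of $Z$. At most $2|Z|$ of the intervals $[(r-1)/n,r/n]$ meet $Z$. Hence $\omega^n$ has a bounded number of blocks. A block of positive weight with more than $2|Z|$ ranks can occur only in case (b). Its weight is then $\lambda/n$, where $\lambda$ is the positive value of $Q'$. A drop of order greater than $2|Z|$, in either direction, would thus require a weight $\omega^n_p>\lambda/n$ with $1<p<n$. This is impossible, since $Q$ is $\lambda$-Lipschitz on $(0,1)$. So $h(\omega^n)$ is bounded, and Theorem~\ref{t:alg} applies.

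Suppose that neither (a) nor (b) holds. Then there are points $u\notin Z$ and $u'\in(0,1)$ such that $Q'(u)>0$ and either $Q$ jumps at $u'$ or $Q'(u')>Q'(u)$. Reflection replaces $Q(t)$ by $1-Q(1-t)$, so we may assume $u'<u$. Fix $\nu>Q'(u)$, with $\nu<Q'(u')$ in the second case. For small $\alpha>0$ and all large $n$, with $m=\lfloor\alpha n\rfloor$, there is a rank $p\ge m$ near $u'n$ such that
\[
W(p)-W(p-r)>r\nu/n\qquad(r=1,\dots,m).
\]
In the case of a jump, this holds because some weight $\omega^n_p$ is at least half the size of the jump. In the other case, it follows from the continuity of $Q'$.

Similarly, there are $m$ consecutive ranks near $un$, all after $p$, with weights in $(0,\nu/n)$. Either they meet at least $\sqrt m$ blocks, or one block contains at least $\sqrt m$ of them and yields a drop of order at least $\sqrt m$. Thus $h(\omega^n)\ge\sqrt m$. Given $k$, take $n=Ck^4$ with a sufficiently large constant $C$. Then $h(\omega^n)\ge24k^2$ and $Q(6k/n)<\frac12<Q(1-6k/n)$, so Theorem~\ref{t:hard} applies.
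\end{proof}

The polynomial cases do not use the assumption on $Q(0^+)$ and $Q(1^-)$. For the general model we can dispense with smoothness as well.

\begin{theorem}\label{t:dichG}
Let $Q$ be any quantifier. Then G-OWA-MCC with the quantifier $Q$ is solvable in polynomial time if $Q$ is affine on $(0,1)$, that is, if $\Psi$ is a fixed convex combination of the mean, the maximum and the minimum. Otherwise it is NP-hard.
\end{theorem}

\begin{proof}
If $Q$ is affine on $(0,1)$, then $d(\omega^n)\le1$ and Theorem~\ref{t:general} applies.

Suppose that $d_n=d(\omega^n)$ satisfies $d_n/n\to0$ along a subsequence. At the multiples of $1/n$ in $[d_n/n,1-d_n/n]$, the function $Q$ agrees with an affine function of slope at most $n/(n-2d_n)$. By monotonicity, $Q$ is within $O(1/n)$ of that function on the whole interval. So $Q$ is a pointwise limit of affine functions on $(0,1)$, and is itself affine there. For every other quantifier, therefore, $d_n\ge\alpha n$ for some $\alpha>0$ and all large $n$. Theorem~\ref{t:general} then applies with $n=Ck^2$ for a large constant $C$.
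\end{proof}

The decision versions of both models belong to NP, since an ordering of the final opinions reduces them to linear programs. The hard cases are thus NP-complete.

\section{Examples}\label{sec:examples}

This section applies the classification to operators in common use.

\begin{example}
For $0\le a<b\le1$, the linear quantifier $Q_{a,b}$ equals $0$ up to $a$, equals $1$ from $b$ on, and is affine in between. The usual parameters are $(0.3,0.8)$ for ``most'', $(0,0.5)$ for ``at least half'' and $(0.5,1)$ for ``as many as possible''. The choice $(a,1-a)$ gives a trimmed mean. All of these fall under case (b) of Theorem~\ref{t:dich}. Replacing any of them by a continuously differentiable quantifier other than the identity, however close, makes OWA-MCC NP-hard.
\end{example}

\begin{example}
For $0<a<\frac12$, the Winsorized mean has $Q(t)=t$ on $[a,1-a)$, with the value $0$ before this interval and $1$ after it. It discounts the same extreme opinions as the trimmed mean. However, it combines an interior jump with a positive slope, so OWA-MCC is NP-hard for it. The same argument applies to the average of the mean and the median, although each is tractable on its own.
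\end{example}

Table~\ref{tab} collects these and other consequences of Theorems~\ref{t:dich} and~\ref{t:dichG}.

\begin{table}[ht]
\centering
\caption{Complexity of exact resolution with arbitrary unit costs.}\label{tab}
\begin{tabular}{lll}
\toprule
Operator & OWA-MCC & G-OWA-MCC\\
\midrule
Mixtures of mean, maximum and minimum & polynomial & polynomial\\
Median, finite mixtures of interior quantiles & polynomial & NP-hard\\
Trimmed means & polynomial & NP-hard\\
``Most'', ``at least half'', ``as many as possible'' & polynomial & NP-hard\\
Winsorized means & NP-hard & NP-hard\\
Average of mean and median & NP-hard & NP-hard\\
Gini weights, $Q(t)=2t-t^2$ & NP-hard & NP-hard\\
$Q(t)=t^\alpha$ with $0<\alpha\ne1$ & NP-hard & NP-hard\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

We have shown that the difficulty of minimum cost consensus under OWA aggregation can be read from the weights. Roughness governs OWA-MCC, and depth governs G-OWA-MCC. For linguistic quantifiers, the two indices give dichotomies between polynomial time and NP-hardness. In particular, the classical linear quantifiers admit exact polynomial-time resolution of OWA-MCC without any symmetry of the costs. They lose this property when they are smoothed, or when the weighted mean deviation is constrained.

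The results have three limitations, which suggest further work. The exponent in Theorem~\ref{t:alg} is large, and a low-degree algorithm for the linear quantifiers would be needed in practice. The reductions start from Subset Sum, so they do not establish strong NP-hardness. Finally, for OWA-MCC, quantifiers with a jump of at least $\frac12$ at an endpoint are only partly classified.

\begin{thebibliography}{99}

\bibitem[Aurenhammer et al.(1998)]{aha}
Aurenhammer, F., Hoffmann, F., Aronov, B., 1998. Minkowski-type theorems and least-squares clustering. Algorithmica 20, 61--76.

\bibitem[Ben-Arieh and Easton(2007)]{ben}
Ben-Arieh, D., Easton, T., 2007. Multi-criteria group consensus under linear cost opinion elasticity. Decision Support Systems 43, 713--721.

\bibitem[Edelsbrunner(1987)]{edels}
Edelsbrunner, H., 1987. Algorithms in Combinatorial Geometry. Springer.

\bibitem[Garc\'ia-Zamora et al.(2025a)]{gz}
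Garc\'ia-Zamora, D., Dutta, B., Mart\'inez, L., 2025a. Mutual consensus and its application in minimum cost consensus models. arXiv:2511.01614.

\bibitem[Garc\'ia-Zamora et al.(2025b)]{gzb}
Garc\'ia-Zamora, D., Dutta, B., Labella, \'A., Mart\'inez, L., 2025b. OWA operators in large-scale group decision-making: an analysis based on comprehensive minimum cost consensus. Informatica 36, 557--588.

\bibitem[Garey and Johnson(1979)]{gj}
Garey, M.R., Johnson, D.S., 1979. Computers and Intractability. Freeman.

\bibitem[Gassner(2012)]{gassner}
Gassner, E., 2012. An inverse approach to convex ordered median problems in trees. Journal of Combinatorial Optimization 23, 261--273.

\bibitem[Hastings et al.(2025)]{hor}
Hastings, J., Oren, S., Reingold, O., 2025. OWA for bipartite assignments. In: FORC 2025, LIPIcs 329, Article 21.

\bibitem[Inaba et al.(1994)]{iki}
Inaba, M., Katoh, N., Imai, H., 1994. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In: Proc. 10th Symposium on Computational Geometry, 332--339.

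\bibitem[Kacprzyk(1986)]{kac}
Kacprzyk, J., 1986. Group decision making with a fuzzy linguistic majority. Fuzzy Sets and Systems 18, 105--118.

\bibitem[Kasperski and Zieli\'nski(2013)]{kz}
Kasperski, A., Zieli\'nski, P., 2013. Combinatorial optimization problems with uncertain costs and the OWA criterion. arXiv:1305.5339.

\bibitem[Labella et al.(2020)]{labella}
Labella, \'A., Liu, H., Rodr\'iguez, R.M., Mart\'inez, L., 2020. A cost consensus metric for consensus reaching processes based on a comprehensive minimum cost model. European Journal of Operational Research 281, 316--331.

\bibitem[Ogryczak and \'Sliwi\'nski(2003)]{ogr}
Ogryczak, W., \'Sliwi\'nski, T., 2003. On solving linear programs with the ordered weighted averaging objective. European Journal of Operational Research 148, 80--91.

\bibitem[Yager(1988)]{yager88}
Yager, R.R., 1988. On ordered weighted averaging aggregation operators in multicriteria decisionmaking. IEEE Transactions on Systems, Man, and Cybernetics 18, 183--190.

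\bibitem[Yager(1996)]{yager96}
Yager, R.R., 1996. Quantifier guided aggregation using OWA operators. International Journal of Intelligent Systems 11, 49--73.

\bibitem[Zadeh(1983)]{zadeh}
Zadeh, L.A., 1983. A computational approach to fuzzy quantifiers in natural languages. Computers \& Mathematics with Applications 9, 149--184.

\bibitem[Zhang et al.(2011)]{zhang11}
Zhang, G., Dong, Y., Xu, Y., Li, H., 2011. Minimum-cost consensus models under aggregation operators. IEEE Transactions on Systems, Man, and Cybernetics, Part A 41, 1253--1261.

\bibitem[Zhang et al.(2013)]{zhang13}
Zhang, B., Dong, Y., Xu, Y., 2013. Maximum expert consensus models with linear cost function and aggregation operators. Computers \& Industrial Engineering 66, 147--157.

\end{thebibliography}
\end{document}
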